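# Iteration complexity of the regularized primal-dual central path with fixed and moving centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Cuesta added a quadratic term to the logarithmic barrier of a bounded linear program and proved that the resulting primal-dual central path is well defined. They preferred this term to a proximal one, which has the same Hessian but is centered at the current iterate. We determine what the choice of center costs in iterations. Let $n$ be the number of variables, $u$ their upper bounds, $Q$ the diagonal regularization matrix, and $R=u^TQu$. From a well-centered point, the barrier parameter can be divided by $2^L$ in $O(\sqrt nL+R^{1/2}L^{1/2})$ Newton steps if the center is fixed, and in $O(\sqrt nL+R^{1/3}L^{2/3})$ steps if it trails the iterates. In each bound the second term is optimal up to a constant once it sufficiently exceeds the first. This holds for every $Q$ with $\max_i q_iu_i^2\le R/L$, when $12\log_2R\le L\le n/\log_2R$. The lower bounds apply to feasible methods that keep complementarity products bounded, also between consecutive iterates, and do not extrapolate the center. In particular, following the regularized central path in this way can take a superpolynomial number of steps.

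*Key words:* interior-point methods, regularized central path, proximal regularization, iteration complexity, lower bounds

## 1. Introduction

The problem to be solved is

$$\min\ c^Tx\quad\text{s. to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

with $x\in\mathbb R^n$. We assume that some feasible point satisfies $0<x<u$. Given $Q=\operatorname{diag}(q_1,\dots,q_n)\succeq0$, write $\langle v,v'\rangle_Q=v^TQv'$ and $\|v\|_Q^2=v^TQv$. For a *center* $\bar x\in[0,u]$ and $\mu>0$, the regularized barrier function is

$$c^Tx+\mu\Big(\tfrac12\|x-\bar x\|_Q^2-\sum_{i=1}^n\ln x_i-\sum_{i=1}^n\ln(u_i-x_i)\Big). \tag{2}$$

Put $t=1/\mu$ and divide the multipliers by $\mu$. The KKT conditions for minimizing (2) subject to $Ax=b$ become

$$Ax=b,\qquad A^Ty+z-w=tc+Q(x-\bar x), \tag{3}$$

$$XZe=e,\qquad (U-X)We=e,\qquad (z,w)>0, \tag{4}$$

where $e$ is the all-ones vector and capital letters denote the corresponding diagonal matrices.

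The choice $\bar x=0$ is due to Castro and Cuesta [7], who used it to improve a preconditioner for block-angular problems. In [6] they proved that (3)–(4) then defines a unique path, which converges to a strictly complementary solution. Taking $\bar x$ to be the current iterate gives instead a proximal regularization [3, 16], here with matrix $\mu Q$. That option is set aside in [6] because a barrier that depends on the iterate falls outside the theory of self-concordant barriers [13].

The Newton matrix does not involve $\bar x$, so every center offers the same advantages for the linear algebra. We therefore ask: *how many iterations does the regularization cost, and does the cost depend on where it is centered?*

We measure the regularization by $R=u^TQu$ and count the iterations needed to divide $\mu$ by $2^L$. With a fixed center the barrier has parameter at most $2n+R$, so the general theory gives $O(\sqrt{n+R}\,L)$ iterations. The answer turns out to favor the proximal choice. Starting from a well-centered point,

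$$\text{a fixed center needs }O\big(\sqrt nL+R^{1/2}L^{1/2}\big),\qquad\text{a moving center needs }O\big(\sqrt nL+R^{1/3}L^{2/3}\big)$$

iterations. The second terms are optimal for $R\ge CnL$ and $R\ge Cn^{3/2}L$, respectively, with $C$ an absolute constant. We also obtain the tight trade-off between the two in terms of how much the center moves.

The lower bounds hold for every $Q$ and $u$ satisfying

$$12\log_2R\le L\le\frac{n}{\log_2R},\qquad \max_i q_iu_i^2\le\frac RL. \tag{5}$$

The second condition follows from the first when all $q_iu_i^2$ are equal. The methods covered are described in Definition 1. They satisfy (3), keep complementarity products bounded above within and between consecutive iterates, and choose each center in the convex hull of the initial center and the earlier iterates. The hard instances are minimum cost flow problems, up to a scaling of the variables.

Pougkakiotis and Gondzio [15] proved a polynomial bound for an infeasible method with primal and dual proximal terms tied to $\mu$, under assumptions on the size of a solution. Cipolla and Gondzio [8] analyzed regularized methods as proximal point algorithms. We know of no earlier matching bounds in $R$ and $L$, nor of a separation between the two centers. Known exponential lower bounds for central paths use exponentially many constraints [9] or exponentially long coefficients [1, 2]. Regularization paths without a barrier can have exponentially many pieces [10].

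Several ingredients are borrowed. The upper bound combines adaptive steps in the spirit of [12], the Cauchy–Schwarz estimate of path length of Nesterov and Nemirovski [14], and the usual distance estimate for proximal methods [11]. The exponent $1/3$ also appears in [5], where it is obtained by momentum for an oracle that minimizes over small balls; our method has no momentum. The network in the lower bound is modeled on Zadeh's [17], and it folds an interval repeatedly as in [4].

Section 2 proves the upper bounds. Section 3 proves the lower bounds and combines the two.

## 2. Upper bounds for following the regularized central path

In this section the slacks $u-x$ are appended to $x$ and the equations defining them to $Ax=b$. We extend $c$ and $Q$ by zeros and put $s=(z,w)$. Thus $x$ and $s$ have $2n$ components. Let $d=x-\bar x$. An iterate is *well centered* if

$$Ax=b,\qquad A^Ty+s=tc+Qd,\qquad (x,s)>0,\qquad \|XSe-e\|_2\le\tfrac1{10}. \tag{6}$$

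The algorithm has one parameter, $\beta=0$ or $\beta\ge1$, which is the speed of the center. If $\beta=0$, any center in the box is allowed. If $\beta\ge1$, we start with $\bar x^0=x^0$, so that (6) is the usual narrow neighborhood of the standard central path.

For $\alpha\in[0,1/(2+\beta)]$ set

$$t^+=\frac{t}{1-\alpha},\qquad \bar x^+=\bar x+\alpha\beta d,$$

and consider the Newton system for these new data:

$$\begin{aligned}A\Delta x&=0,\\ A^T\Delta y+\Delta s-Q\Delta x&=\alpha t^+c-\alpha\beta Qd,\\ S\Delta x+X\Delta s&=e-XSe.\end{aligned} \tag{7}$$

An iteration chooses the largest such $\alpha$ for which

$$\|X^{-1/2}S^{1/2}\Delta x\|_2\le\tfrac14,$$

and takes the full Newton step. This needs one factorization and three right-hand sides. The matrix of (7) does not depend on $\alpha$, $\beta$ or $\bar x$. We call the iteration *short* if $\alpha<1/(2+\beta)$.

Three lemmas precede the main estimate. The first shows that short iterations have a definite size.

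**Lemma 1.** *From a well-centered iterate, the step has $\alpha>0$ and the new iterate is well centered. Moreover:*

1. *$-\Delta x^T\Delta s\ge-1/256$, and $-\Delta x^T\Delta s\ge1/32$ if the iteration is short.*
2. *$x_is_i^+\le2$ for all $i$.*

*Proof.* Let $\hat x=X^{-1/2}S^{1/2}\Delta x$ and $\hat s=X^{1/2}S^{-1/2}\Delta s$. By (6) and (7),

$$\|\hat x+\hat s\|_2\le\frac{0.1}{\sqrt{0.9}}<\frac18.$$

For $\alpha=0$ we have $\hat x^T\hat s=\|\Delta x\|_Q^2\ge0$, so $\|\hat x\|_2<1/8$. By continuity the chosen $\alpha$ is positive, and $\|\hat x\|_2=1/4$ in a short iteration.

In every iteration $\|\hat x\|_2\le1/4$ and $\|\hat s\|_2\le3/8$. Since $x_is_i\ge0.9$, the new point is positive. It satisfies the linear equations of (6) by construction. Also $x_i^+s_i^+-1=\hat x_i\hat s_i$, and this vector has norm at most $3/32<1/10$.

Part 1 follows from $-\hat x^T\hat s\ge\|\hat x\|_2(\|\hat x\|_2-1/8)$. Part 2 follows from $x_is_i^+=1-\sqrt{x_is_i}\,\hat x_i$. ∎

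Fix an optimal solution $x^*$ and define the nonnegative quantities

$$E=t\,c^T(x-x^*),\qquad \Phi=E+\frac\beta2\|d\|_Q^2.$$

The next lemma charges the size of a step to $\Phi$.

**Lemma 2.** *Every iteration satisfies*

$$\frac{-\Delta x^T\Delta s}{\alpha}\le\Phi-\Phi^++2\alpha E.$$

*Proof.* Let $a=\alpha\beta\le1$ and $h=d^+-d=\Delta x-ad$. Multiplying the second equation of (7) by $\Delta x^T$ gives

$$-\Delta x^T\Delta s=-\alpha t^+c^T\Delta x-\langle h,h+ad\rangle_Q.$$

For the last term,

$$\langle h,h+ad\rangle_Q=\Big(1-\frac a2\Big)\|h\|_Q^2+\frac a2\big(\|d^+\|_Q^2-\|d\|_Q^2\big)\ge\frac a2\big(\|d^+\|_Q^2-\|d\|_Q^2\big).$$

For the other term, $\alpha\le1/2$ gives

$$-t^+c^T\Delta x=\frac{E}{1-\alpha}-E^+\le(1+2\alpha)E-E^+.$$

Dividing by $\alpha$ proves the claim. ∎

It remains to control the sum of the terms $\alpha E$. This is where moving the center helps. Let $R_\beta=R/\max(1,\beta)$.

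**Lemma 3.** *Every iterate satisfies $E\le3n+R/4$. Moreover $\Phi_0\le3n+R_\beta$, and for every $N$,*

$$\sum_{k<N}\alpha_kE_k\le2R_\beta+6n\sum_{k<N}\alpha_k. \tag{8}$$

*Proof.* For any feasible $x'$, (6) gives

$$tc^T(x-x')+\langle d,x-x'\rangle_Q=s^T(x-x')\le x^Ts\le3n. \tag{9}$$

Taking $x'=x^*$, we get

$$E+\langle d,\bar x-x^*\rangle_Q+\|d\|_Q^2\le3n. \tag{10}$$

The center stays in the box, so $\|\bar x-x^*\|_Q^2\le R$ and (10) yields $E\le3n+R/4$. This bounds $\Phi_0$ when $\beta=0$. When $\beta\ge1$ we have $d^0=0$, so $\Phi_0\le3n$.

Suppose $\beta\ge1$. With $a=\alpha\beta\le1$, (10) gives

$$\|\bar x^+-x^*\|_Q^2=\|\bar x-x^*\|_Q^2+2a\langle d,\bar x-x^*\rangle_Q+a^2\|d\|_Q^2\le\|\bar x-x^*\|_Q^2+2\alpha\beta(3n-E).$$

Summing, $\sum\alpha_kE_k\le R/(2\beta)+3n\sum\alpha_k$, which implies (8).

Suppose $\beta=0$, and define

$$V(t)=\min\big\{tc^T(x'-x^*)+\tfrac12\|x'-\bar x\|_Q^2:\ x'\text{ feasible}\big\}.$$

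This function is nondecreasing, with values in $[0,R/2]$. Convexity and (9) give $E+\frac12\|d\|_Q^2\le V(t)+3n$. On the other hand, $V(t/2)\le\frac12E+\frac12\|d\|_Q^2$. Hence

$$E\le2\big(V(t)-V(t/2)\big)+6n.$$

Since $\alpha_k\le\ln(t_{k+1}/t_k)$ and $t_{k+1}\le2t_k$,

$$\sum_k\alpha_k\big(V(t_k)-V(t_k/2)\big)\le\int_0^\infty\big(V(t)-V(t/4)\big)\frac{dt}t\le\frac R2\ln4\le R,$$

and (8) follows. ∎

The three lemmas combine into the upper bound.

**Theorem 1.** *Let $L\ge1$. Start from a well-centered iterate, with $\beta=0$, or with $\beta\ge1$ and $\bar x^0=x^0$. The algorithm reaches $\mu\le2^{-L}\mu_0$ in at most*

$$48\sqrt n\,L+3\beta L+18\sqrt{R_\beta L} \tag{11}$$

*iterations, and then $c^T(x-x^*)\le(3n+R/4)\mu$. In particular:*

1. *With $\beta=0$ the bound is $48\sqrt nL+18R^{1/2}L^{1/2}$.*
2. *If $R\ge L$ and $\beta=(R/L)^{1/3}$, the bound is $48\sqrt nL+21R^{1/3}L^{2/3}$.*

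*Proof.* Take any $N$ with $t_{N-1}<2^Lt_0$. Then

$$\sum_{k<N}\alpha_k\le\ln(t_N/t_0)\le(L+1)\ln2\le2L.$$

Hence at most $2(2+\beta)L$ of these iterations are not short. Summing Lemma 2 and using Lemma 3,

$$\sum_{k<N}\frac{-(\Delta x^k)^T\Delta s^k}{\alpha_k}\le5R_\beta+27nL.$$

By Lemma 1, the iterations that are not short contribute at least $-(2+\beta)^2L/128$ in total to the left-hand side. Therefore

$$\sum_{\text{short}}\frac1{\alpha_k}\le160R_\beta+864nL+\frac{(2+\beta)^2L}4.$$

By the Cauchy–Schwarz inequality, the number $N_s$ of short iterations satisfies

$$N_s^2\le\Big(\sum_{\text{short}}\alpha_k\Big)\Big(\sum_{\text{short}}\frac1{\alpha_k}\Big)\le320R_\beta L+1728nL^2+\frac{(2+\beta)^2L^2}2.$$

So $N\le18\sqrt{R_\beta L}+42\sqrt nL+3(2+\beta)L$, which implies (11). The accuracy statement is the first claim of Lemma 3. ∎

All values of $\beta$ admit a common starting point. Suppose $\|Uc\|_2\le1/10$, and let $x^0$ be the analytic center of the feasible set. Then $\bar x^0=x^0$, $t_0=1$ and $s^0=(X^0)^{-1}e+c$ satisfy (6) for a suitable $y^0$.

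## 3. Lower bounds for following the regularized central path

We return to the form (1), and take $L$ to be an integer. The lower bounds apply to the following sequences.

**Definition 1.** Let $\Gamma\ge1$. A *$\Gamma$-run of length $N$* is a sequence $(x^k,y^k,z^k,w^k,t_k,\bar x^k)$, $0\le k\le N$, with these properties.

1. $1=t_0\le\dots\le t_{N-1}<2^L\le t_N$.
2. Each member satisfies (3), $0\le x^k\le u$ and $(z^k,w^k)\ge0$.
3. $x_iz_i^k\le\Gamma$ and $(u_i-x_i)w_i^k\le\Gamma$ for all $i$, both for $x=x^k$ and, when $k\ge1$, for $x=x^{k-1}$.
4. $\bar x^0$ is $0$ or the analytic center of the feasible set, and $\bar x^k\in\operatorname{conv}\{\bar x^0,x^0,\dots,x^{k-1}\}$.

The run has *budget $\beta\ge0$* if $\bar x^{k+1}=\bar x^k+a_k(x^k-\bar x^k)$ with $a_k\in[0,1]$, and

$$\sum\{a_k:\ 2^i\le t_k<2^{i+1}\}\le\beta\qquad\text{for every integer }i.$$

Budget $0$ means a fixed center. Resetting the center at most $\beta$ times per halving of $\mu$ has budget $\beta$. The algorithm of Section 2, started with $t_0=1$ and a center as in property 4, produces a $2$-run by Lemma 1. Its budget is $2\beta$, because the $\alpha_k$ in each dyadic interval sum to at most $\ln4$.

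No lower bound on the complementarity products is imposed. If the products at the iterates are at most $\Gamma_0\ge1$, then property 3 holds in each of the following cases.

- For Newton steps on (3)–(4) with any length $\theta\in(0,1]$, it holds with $\Gamma=2\Gamma_0$. Indeed, $x_iz_i^++x_i^+z_i=(2-\theta)x_iz_i+\theta$, and likewise for the upper bounds.
- For steps that retain a fraction $\omega$ of each $x_i$ and $u_i-x_i$, it holds with $\Gamma=\Gamma_0/\omega$.
- If the products are also at most $\Gamma_0$ at the midpoint of each step in $(x,z,w)$, it holds with $\Gamma=4\Gamma_0$.

We now construct the instances. Assume (5) and $R\ge\kappa\Gamma n$, where $\kappa$ is a sufficiently large absolute constant. Scaling the variables, we may take $u=e$, so that $R=\sum_iq_i$. Put

$$J=\lfloor L/20\rfloor,\qquad p=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad \rho=\frac R{8J},\qquad \delta=\frac{5p\Gamma}\rho\le\frac{20n\Gamma}R.$$

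For large $\kappa$ we have $J\ge L/40$, $Jp\ge n/4$ and $\delta\le1/32$.

Deal the $Jp$ variables with the largest $q_i$, in decreasing order, cyclically into $J$ groups of size $p$. Let $\rho_j$ be the sum of the $q_i$ in group $j$. These sums total at least $R/4$, and any two differ by at most $\max_iq_i\le R/(20J)$. Hence

$$\rho\le\rho_j\le16\rho.$$

Let $K=2^H$ be a power of two with $64\le K\le\sqrt\rho$, to be chosen later. The instance is a disjoint union of $J$ networks, called *blocks*. Each variable is the flow on an arc divided by the capacity of that arc. All costs in block $j$ carry the factor

$$\lambda_j=R^{-5}2^{-10j}.$$

A block has nodes $h^+$ and $h^-$ for $1\le h\le H$, and one node $0^+=0^-$. For $h\ge1$, node $h^+$ has demand $2^h$ and node $h^-$ has supply $2^h$. Level $h$ consists of four arcs, named after their flows:

$$f_h:\ h^+\to(h-1)^+,\qquad g_h:\ (h-1)^-\to h^+,$$

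$$f_h':\ (h-1)^-\to h^-,\qquad g_h':\ h^-\to(h-1)^+.$$

They have capacity $C_h$ and unit cost $\lambda_j\gamma_h$, where

$$C_h=64HKR\cdot4^{H-h},\qquad 2\gamma_h=B_h-B_{h-1},\qquad B_h=\frac{2^hh}{h+1}.$$

Finally, a path of $p$ arcs leads from $H^-$ to $H^+$. These arcs have capacity $2K$ and unit cost $-2K\lambda_j/p$, and they use the variables of group $j$. Flow conservation forces these variables to have a common value $\xi_j\in[0,1]$. They also have a common value $\bar\xi_j$ in every center of a run.

The level arcs need $4HJ\le(L/10)\log_2R\le n/2$ of the remaining variables. Any unused variable gets a zero column and zero cost.

Dropping the block index, flow conservation reads

$$f_h-g_h=f_h'-g_h'=v_h,\qquad v_H=2K\xi-K,\qquad v_{h-1}=f_h+g_h'-2^{h-1},$$

where the last equation also defines $v_0$. It follows that every feasible flow satisfies $|v_h|\le C_h/2$ for $h\ge1$, and

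$$v_{h-1}=|v_h|-2^{h-1}+\min(f_h,g_h)+\min(f_h',g_h'). \tag{12}$$

We record three further facts.

- The problem is strictly feasible: take $\xi=1/2$ and make both minima in (12) equal to $1$ at every level.
- The analytic center has $\xi_j=1/2$ for all $j$. Indeed, the map $\xi\mapsto1-\xi$, $f_H\leftrightarrow g_H'$, $f_H'\leftrightarrow g_H$ preserves the feasible set and the barrier. So $\bar\xi_j^0\le1/2$ in every run.
- Each $|c_i|$ is at most $8K^5R\cdot R^{-5}\le8R^{-3/2}$. Since $n\le R$, we get $\|c\|_2\le1/10$.

The next lemma describes one block. Its first two parts tie the distance from the center to the size of $t$. The third shows that once $t$ is large, the block can only move slowly.

**Lemma 4.** *Consider member $k$ of a $\Gamma$-run and a block $j$. Write $\tau=\lambda_jt_k$, $\xi=\xi_j^k$ and $\bar\xi=\bar\xi_j^k$.*

1. *If $\xi\ge1/2$, then $\xi-\bar\xi\le6K^2\tau/\rho+\delta$.*
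2. *If $\xi\le3/4$, then $\xi-\bar\xi\ge K^2\tau/(8\rho)-\delta$.*
3. *If $k\ge1$ and $\tau\ge64\Gamma$, then $|\xi_j^k-\xi_j^{k-1}|<3/K$.*

*Proof.* Let $\varepsilon=1/(16HK)$. Then $q_i/C_h\le\varepsilon$ and $4\Gamma/C_h\le\varepsilon$. For an arc $i$ of level $h$, put $\pi_i=(z_i-w_i)/C_h$. The dual equation in (3) says that

$$\big|\pi_i-\big(\tau\gamma_h-y(\text{tail})+y(\text{head})\big)\big|\le\varepsilon.$$

Let $Y_h=y(h^+)-y(h^-)$, so that $Y_0=0$, and let $G_h=2\tau\gamma_h+Y_{h-1}$. At level $h$, each of the following holds up to an error of at most $2\varepsilon$:

$$\pi_f+\pi_g=G_h,\quad \pi_{f'}+\pi_{g'}=G_h,\quad \pi_f+\pi_{f'}=G_h-Y_h,\quad \pi_g+\pi_{g'}=G_h+Y_h. \tag{13}$$

If $f_h\le3C_h/4$, then $w_f\le4\Gamma$, so $\pi_f\ge-\varepsilon$. Otherwise $g_h=f_h-v_h\ge C_h/4$. In that case $z_g\le4\Gamma$, so $\pi_g\le\varepsilon$ and $\pi_f\ge G_h-3\varepsilon$.

The same argument applies to all four arcs, so each has $\pi_i\ge\min(0,G_h)-3\varepsilon$. The last two relations of (13) then give $|Y_h|\le|G_h|+8\varepsilon$. By induction,

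$$|Y_h|\le\tau B_h+8h\varepsilon. \tag{14}$$

Adding the dual equations along the path from $H^-$ to $H^+$ gives

$$\rho_j(\xi-\bar\xi)=4K^2\tau-2KY_H+\sum_{i\in\text{group }j}(z_i-w_i).$$

By (14), $|2KY_H|\le2K^2\tau+1$. If $\xi\ge1/2$, each $z_i$ in the sum is at most $2\Gamma$. If $\xi\le3/4$, each $w_i$ is at most $4\Gamma$. Parts 1 and 2 follow from $\rho\le\rho_j\le16\rho$.

For part 3, let

$$m_h=B_h-2B_{h-1}=\frac{2^h}{h(h+1)}.$$

Then $m_h\ge2/3$ and $\sum_{h\ge1}1/m_h=8$. From (13), (14) and $\tau\ge64\Gamma$,

$$\frac{z_f+z_g}{C_h}\ge\pi_f+\pi_g\ge\tau m_h-8h\varepsilon\ge\frac23\tau m_h.$$

So one of the arcs $f_h,g_h$ has $z_i/C_h\ge64\Gamma m_h/3$. The same holds for the pair $f_h',g_h'$.

By property 3 of a run, $x_iz_i^k\le\Gamma$ on the whole segment $[x^{k-1},x^k]$. Hence, on that segment, both minima in (12) are at most $3/(64m_h)$. Define

$$T_h(v)=|v|-2^{h-1},\qquad \sigma=T_1\circ\dots\circ T_H.$$

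Each $T_h$ is $1$-Lipschitz, so (12) gives

$$|v_0-\sigma(v_H)|\le\frac3{32}\sum_h\frac1{m_h}\le\frac34\qquad\text{on }[x^{k-1},x^k].$$

For $h\ge2$, $T_h$ maps consecutive even integers of $[-2^h,2^h]$ to consecutive even integers of $[-2^{h-1},2^{h-1}]$. Also $T_1(\pm2)=1$ and $T_1(0)=-1$. So $\sigma$ alternates between $1$ and $-1$ on the even integers of $[-K,K]$.

If $v_H$ changed by at least $6$ along the segment, it would pass three consecutive even integers. Then $v_0$ would change sign twice, which is impossible for an affine function. Thus $2K|\xi_j^k-\xi_j^{k-1}|<6$. ∎

We now show that the blocks must be crossed one after another, each in a number of steps proportional to $K$.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $Q$, $u$ and the integer $L$ satisfy (5), and let $\Gamma\ge1$ and $\beta\ge0$.*

*(a) If $R\ge\kappa\Gamma n(1+\beta L)$, there are $A,b,c$ for which every $\Gamma$-run with budget $\beta$ has length*

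$$N\ge\frac1\kappa\sqrt{\frac{RL}{\Gamma(1+\beta)}}.$$

*(b) If $R\ge\kappa\Gamma n^{3/2}L$, there are $A,b,c$ for which every $\Gamma$-run has length*

$$N\ge\frac1\kappa\Big(\frac R\Gamma\Big)^{1/3}L^{2/3}.$$

*In both cases (1) is a strictly feasible minimum cost flow problem, up to a scaling of the variables, and $\|Uc\|_2\le1/10$.*

*Proof.* Let $K$ be the largest power of two such that

$$K^2\le\frac{\rho}{2^{14}\Gamma(1+\beta)}\quad\text{in case (a)},\qquad K^3\le\frac\rho{2^8\Gamma}\quad\text{in case (b)}.$$

We have $\rho\ge R/L$ and $n\ge L$. So for large $\kappa$ we get $K\ge64$ in both cases, and $K\ge\sqrt n$ in case (b). Moreover,

$$\delta(1+\beta L)\le\frac1{32}\quad\text{in case (a)},\qquad \delta JK\le\frac{5n\Gamma K}{2\rho}\le\frac n{100K^2}\le1\quad\text{in case (b)}. \tag{15}$$

Since $J\ge L/40$, it suffices to prove $N\ge JK/48$. Suppose instead that $N<JK/48$.

We first record how the centers propagate a bound. Let $\psi$ be a linear function, with values $\psi^k$ at $x^k$ and $\bar\psi^k$ at $\bar x^k$. Suppose that $\bar\psi^0\le1/2$ and that

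$$\psi^k\le\max\big(\tfrac12,\ \bar\psi^k+\eta_k\big)\qquad(0\le k\le l),$$

with $\eta_k\ge0$. In case (a), induction gives $\bar\psi^k\le\frac12+\sum_{i<k}a_i\eta_i$. In case (b), $\bar\psi^k\le\max(\frac12,\psi^0,\dots,\psi^{k-1})$. Therefore

$$\psi^l\le\frac12+\eta_l+\sum_{k<l}a_k\eta_k\quad\text{in case (a)},\qquad \psi^l\le\frac12+\sum_{k\le l}\eta_k\quad\text{in case (b)}. \tag{16}$$

Note also that $\sum_{k<N}a_k\le\beta L$ in case (a).

Let $k_j$ be the first index with $\xi_j^k>3/4$, and put $k_0=1$. At $k=0$ we have $\tau\le R^{-5}$, so Lemma 4(1) gives $\xi_j^0\le5/8$ for all $j$. At $k=N$ we have $\tau\ge2^{L/2}R^{-5}\ge R$. If $\xi_j^N\le3/4$, Lemma 4(2) would give $\xi_j^N-\bar\xi_j^N\ge K^2-\delta>1$, which is impossible. Thus $1\le k_j\le N$.

*Each block waits for the previous one.* We claim that

$$\xi_{j+1}^k\le\frac58\qquad\text{for }k<k_j,\ \ 0\le j<J. \tag{17}$$

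The case $j=0$ was just shown. For $j\ge1$ take $\psi=\xi_{j+1}-\xi_j/16$, and let $k<k_j$. If $\xi_{j+1}^k\le1/2$, then $\psi^k\le1/2$. Otherwise, parts 1 and 2 of Lemma 4 give

$$\psi^k-\bar\psi^k\le\Big(\frac6{1024}-\frac1{128}\Big)\frac{K^2\lambda_jt_k}\rho+2\delta\le2\delta.$$

Apply (16) with $\eta_k=2\delta$. In case (a), $\psi^k\le\frac12+2\delta(1+\beta L)$. In case (b), $\psi^k\le\frac12+2\delta N$. By (15), both bounds are at most $\frac12+\frac1{16}$. Since $\xi_j\le1$, (17) follows.

*Each block advances slowly.* Let $M_j^k=\max(\frac58,\xi_j^0,\dots,\xi_j^k)$. We claim that

$$M_j^l\le M_j^{l-1}+\frac3K\qquad(1\le l\le N). \tag{18}$$

Write $\tau_k=\lambda_jt_k$. If $\tau_l\ge64\Gamma$, then (18) follows from Lemma 4(3). So let $\tau_l<64\Gamma$.

In case (b) we have $\bar\xi_j^l\le M_j^{l-1}$. Lemma 4(1), the choice of $K$ and (15) give

$$\xi_j^l\le M_j^{l-1}+\frac{384\Gamma K^2}\rho+\delta\le M_j^{l-1}+\frac3K.$$

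In case (a), apply (16) with $\psi=\xi_j$ and $\eta_k=6K^2\tau_k/\rho+\delta$. Grouping the indices by the dyadic interval that contains $t_k$ gives

$$\sum_{k<l}a_k\tau_k\le64\Gamma\beta\big(1+1+\tfrac12+\tfrac14+\cdots\big)=192\Gamma\beta.$$

Therefore

$$\xi_j^l\le\frac12+\frac{1152\,\Gamma(1+\beta)K^2}\rho+\delta(1+\beta L)\le\frac58.$$

This proves (18).

By (17), $M_j^k=5/8$ at $k=k_{j-1}-1$, whereas $M_j^{k_j}>3/4$. By (18),

$$k_j-k_{j-1}>\frac K{24}-1\ge\frac K{48}.$$

Summing over $j$ gives $N\ge k_J\ge JK/48$, a contradiction. ∎

Theorems 1 and 2 together answer the question of the introduction.

**Corollary 1.** *Let $Q$, $u$ and $L$ satisfy (5). Consider the length of a shortest $2$-run, in the worst case over strictly feasible problems (1) with $\|Uc\|_2\le1/10$. Up to absolute constants, it is as follows.*

| Center | Length | Valid for |
|---|---|---|
| fixed | $\Theta(R^{1/2}L^{1/2})$ | $R\ge2\kappa nL$ |
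| budget $\beta\le(R/L)^{1/3}$ | $\Theta\big(\sqrt{RL/(1+\beta)}\big)$ | $R\ge2\kappa n(1+\beta)L$ |
| any rule in Definition 1 | $\Theta(R^{1/3}L^{2/3})$ | $R\ge2\kappa n^{3/2}L$ |

*Proof.* The lower bounds are Theorem 2. For the upper bounds, start the algorithm of Section 2 at the analytic center. In the first row use speed $0$; if the center is to be $\bar x=0$, start instead on the regularized central path at $\mu=1$, which exists by [6]. In the second row use speed $0$ if $\beta<2$, and speed $\beta/2$ otherwise. In the third row use speed $(R/L)^{1/3}$. In each stated range, the term $\sqrt{R_\beta L}$ of (11), evaluated at the chosen speed, dominates the others up to a constant. ∎

For instance, take $u=e$ and $Q=qI$, in the range (5). With a fixed center, the standard bound $O(\sqrt nL)$ survives in the worst case exactly when $q=O(L)$. With a moving center it survives exactly when $q=O(\sqrt nL)$. Resetting the center a bounded number of times per halving of $\mu$ gains only a constant factor in the worst case.

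The last result concerns the path of [6] itself.

**Corollary 2.** *For each fixed $\Gamma$ there are problems (1), with $u=e$, $Q$ a multiple of the identity and $L=O(\sqrt n)$, on which every $\Gamma$-run with center $\bar x=0$ has length $2^{\Omega(\sqrt n)}$. The data $A,b,c,Q$ are rational, of size polynomial in $n$.*

*Proof.* For a large integer $r$, take $R=2^r$, $L=12r$, $n=12r^2$ and $Q=(R/n)I$. Apply Theorem 2(a) with $\beta=0$. Every number in the construction has $O(r)$ bits. ∎

On the same problems the standard central path achieves the same reduction of $\mu$ in $O(n)$ iterations, by Theorem 1 with $Q=0$.

The lower bounds concern only the terms of Theorem 1 that involve $R$, and we make no claim about the term $\sqrt nL$. Dual regularization, and proximal matrices that are not proportional to $\mu$, are not covered. We leave open whether centers extrapolated beyond the convex hull of the iterates can lower the exponent $1/3$.
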